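# Dimension-Free Online Min-Max Load Balancing from Completion Times When the Balanced Allocation Is Unique

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online min-max load balancing among $N\ge3$ workers that report only their completion times. The local costs are non-decreasing and $L$-Lipschitz, need not be convex, and form an arbitrary sequence fixed in advance. We assume that each round has a unique balanced allocation, which holds whenever the costs are strictly increasing. We propose a randomized algorithm termed Certified Underloading with a Reserve for Balancing (CURB). Given $L$ and the horizon $T$, its expected dynamic regret is $O(LP\log^8T+L/N)$. Here $P$ is the unknown path length of the balanced allocations in the maximum norm, starting from the equal split. No factor in this bound grows with $N$. For $P\le T/N$, regret $\Omega(LP)$ is unavoidable even if all past cost functions are revealed, so completion times are almost as useful as full information. We also show that, for large $N$, no such bound holds with feedback from the straggler alone or without uniqueness, and that the balanced allocation itself cannot be tracked to comparable accuracy.**

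## I. Introduction

A round of synchronous parallel computation ends when its slowest worker, the straggler, finishes. When worker speeds fluctuate, the workload must be divided before the costs are known. Wang and Liang [1] formulated this as online minimization of a pointwise maximum of monotone, possibly non-convex costs. In their algorithm DOLBIE, each worker learns its whole cost function after every round and cautiously takes work from the straggler.

DOLBIE performs well in experiments, but its dynamic regret bound is at least $LT\sqrt{N-1}/2$, even if the system never changes. The equal split already guarantees $LT/N$. At the other extreme, a controller that collects all cost functions can replay the previous optimum. Its regret is at most $LP$, where $P$ is the maximum-norm distance traveled by the optimum. Running a job, however, reveals one completion time rather than a function. We ask whether completion times suffice to match this controller, with no penalty for the number of workers.

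There are three obstacles. 1) Each function is evaluated once and then replaced, so its slope cannot be estimated. 2) The optimal share of a worker with a nearly flat cost can only be inferred from all other shares, whose errors add up. 3) The optimum may move in unannounced bursts, and the regret of a round is not observable.

Our approach rests on an asymmetry that gives a precise role to the risk aversion advocated in [1]. Overloading one worker by $\Delta$ can cost $L\Delta$, whereas underloading it by $\Delta$ need only cost about $L\Delta/N$. CURB therefore maintains lower bounds on the optimal shares and controls only their total slack. Our contributions are as follows:

- We prove an expected dynamic regret bound of $O(LP\log^8T+L/N)$ from exact completion times. It holds for $N\ge3$, known $L$ and $T$, and monotone Lipschitz costs that are fixed in advance and have unique balanced allocations. The algorithm does not need to know $P$.
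- If the balanced allocation starts from the equal split and moves by at most a known $\epsilon$ per round, a deterministic variant has regret $O(L\epsilon T\log^4T)$. It observes only the order in which the workers finish.
- We show that the term $LP$ is necessary for $P\le T/N$. For $N$ large relative to $T$, we show that neither uniqueness nor feedback from non-stragglers can be dropped, and that the result cannot be obtained by tracking the optimum in the maximum norm.

Section II reviews earlier work, and Section III states the problem. Section IV describes CURB, Section V analyzes it, and Section VI gives the lower bounds. Section VII concludes.

## II. Related Work

### A. Online Min-Max Load Balancing

The closest work is [1], whose objective and regret we adopt. Its predecessor [2] treats decreasing costs. The proceedings version of [2] states a bound of $O(T^{3/4}(1+P_T)^{1/4})$, where $P_T$ is the Euclidean path length, while the bound in its revised version is linear in $T$. Both works reveal each local function to its worker. Begunov et al. [3] learn from observed task durations. Their costs are stochastic and linear in expectation, and their gap-independent bounds under drift grow as $T^{2/3}$ and polynomially in $N$.

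### B. Dynamic Regret

For convex costs with gradient feedback, regret $O(\sqrt{T(1+P_T)})$ is attainable against arbitrary comparators [4]. Against instantaneous minimizers, $O(1+P_T)$ is attainable under smoothness together with strong convexity [5] or vanishing gradients at the minimizers [6]. A pointwise maximum is generally not smooth. Bounds for convex costs with bandit feedback [7], [8] cover more general comparators but are polynomial in both the dimension and the horizon. We use the $N$ local values at a single allocation and need no convexity.

### C. Search with Comparisons

With two workers, the straggler indicates on which side of the decision the optimum lies. Paes Leme et al. [9] track such a one-dimensional target with average loss equal to its average speed, up to logarithmic factors and a vanishing term. For a fixed target in the $d$-dimensional unit ball and one separating hyperplane per round, the optimal total loss is $\Theta(\sqrt d)$ [10].

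We borrow three general ideas. Pruning by weighted quantiles comes from selection in sorted columns [11], where the data are static. Limiting accumulated error with a binary counter is familiar from continual observation [12]. Geometric guesses of the drift and randomly timed checks appear in [9].

## III. Motivation and Problem Formulation

### A. Example: Batch Size Tuning

In synchronous training, a worker's latency is its processing time plus its communication time [1]. It increases strictly with the batch size, possibly non-linearly, and is measured only at the batch size that was assigned. In a shared cluster, all speeds fluctuate at once. If every optimal share moves by $\epsilon$, the optimum moves a Euclidean distance of $\sqrt N\epsilon$, yet the old optimum loses at most $L\epsilon$. The maximum norm is therefore the natural measure of drift.

### B. General Problem Formulation

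There are $N\ge3$ workers and $T\ge4$ rounds. Let $\mathcal F=\{x\in\mathbb R_{\ge0}^N:\|x\|_1=1\}$. In round $t$, the algorithm plays $x_t\in\mathcal F$, observes the completion times $l_{i,t}=f_{i,t}(x_{i,t})$, and pays $f_t(x_t)=\max_i l_{i,t}$. The functions are fixed before the algorithm draws its random bits.

**Assumption 1 (Monotone and Lipschitz).** *Every $f_{i,t}:[0,1]\to\mathbb R$ is non-decreasing and $L$-Lipschitz.*

We call $u\in\mathcal F$ *balanced* in round $t$ if, for some $\lambda$, we have $f_{i,t}(u_i)\ge\lambda$ for all $i$, with equality whenever $u_i>0$. These are the optimality conditions for minimizing the convex function $\sum_i\int_0^{x_i}f_{i,t}(y)\,dy$ over $\mathcal F$, so a balanced allocation exists.

A balanced $u$ also minimizes $f_t$. Indeed, any $x\in\mathcal F$ has some $x_i\ge u_i$, so $f_t(x)\ge\lambda$. Moreover, $f_t(x)\ge f_{i,t}(u_i)$ whenever $u_i=0$.

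**Assumption 2 (Uniqueness).** *Each round $t$ has a unique balanced allocation $u_t$.*

This holds if the costs are strictly increasing, and also if $f_t$ has a unique minimizer. With $u_0=(1/N,\dots,1/N)$, define
$$\mathrm{Reg}_T^{\rm d}=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P=\sum_{t=1}^T\|u_t-u_{t-1}\|_\infty.$$
The path length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|_2$ used in [1] satisfies $P\le1+P_T$.

Vector inequalities, positive parts, and the addition of scalars to vectors are coordinatewise. We write $w(S)=\sum_{i\in S}w_i$.

## IV. Certified Underloading with a Reserve for Balancing

### A. Important Quantities

Worker $i$ is *overloaded* in round $t$ if $x_{i,t}>u_{i,t}$, and *underloaded* if $x_{i,t}<u_{i,t}$. We will see that underloaded workers finish before overloaded ones, although the boundary between the two groups is hidden.

CURB stores vectors $z\ge0$ with $\|z\|_1\le1$ that are intended to satisfy $z\le u_t$. We call $1-\|z\|_1$ the *reserve* of $z$. If $z\le u_t$ and the reserve is at most $NA$, then sharing the reserve equally overloads no worker by more than $A$.

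To detect failures, CURB uses the truncated mean idle time
$$\sigma_t=\min\Big\{l_{s_t,t}-\frac1N\sum_i l_{i,t},\ \ Lx_{s_t,t}\Big\},$$
where $s_t$ is a straggler in round $t$.

### B. CURB Algorithm Design

Let $q=\lceil\log_2T\rceil\ge2$. CURB consists of layers. Each layer has a resolution $\eta>0$, and we put
$$A=2(q+1)\eta\ge6\eta.$$
A layer uses two subroutines, both of which look only at the finishing order.

*1) Restoring lower bounds:* Refill lowers every coordinate to allow for drift, and then recovers almost all of the removed mass.

> **Algorithm 1: Refill$(z,k)$**
>
> 1. Set $\rho=2^k\eta$, $a=(z-\rho)_+$, and $b=z+\rho$.
> 2. Set $B=\|z\|_1-\|a\|_1$. If $B\le N\eta$, return $(a-\eta)_+$. Otherwise, start a new *stage* with $w=b-a$.
> 3. Let $S$ consist of the $N-\lfloor N/3\rfloor$ workers with the largest $w_i$, and let $V=w(S)$. If $V>7B/6$, the next round is a *cut* and $\beta=B/V$. Otherwise, it is a *raise* and $\beta=B/(10V)$.
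> 4. Play $x_i=a_i+\beta w_i$ for $i\in S$. Give every other worker $a_i$ plus an equal share of $1-\|a\|_1-\beta V$. List $S$ by increasing completion time, breaking ties by index.
> 5. In a cut, take the shortest suffix $C$ with $w(C)\ge V/10$. Set $w_i\leftarrow\beta w_i$ for $i\in C$, and go to line 3.
> 6. In a raise, take the shortest prefix $C$ with $w(C)\ge V/10$. Set $a_i\leftarrow x_i$ for $i\in C$, and go to line 2.

*2) Detecting hidden underload:* A few severely underloaded workers can delay everyone else while causing little idle time. Audit looks for such workers. A *side* is the set of workers whose index has a specified value in one of its $q$ lowest binary digits, so there are $2q$ sides.

> **Algorithm 2: Audit$(z,k)$**
>
> Set $\theta=2NA$. For each side, initialize $H$ to that side and repeat the following while $|H|>2^{-k}N$ and $z(H^c)\ge\theta$:
>
> 1. Play $x_j=z_j+\theta/|H|$ for $j\in H$ and $x_i=cz_i$ for $i\notin H$, where $c=(1-z(H)-\theta)/z(H^c)$.
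> 2. Let $H'$ consist of the members of $H$ that finish strictly before some $i\notin H$ with $x_i>0$.
> 3. If $|H'|>|H|/2$, stop and *reject*. Otherwise, set $H\leftarrow H'$.
>
> If no side causes rejection, *accept*.

*3) One layer:* Time is divided into blocks of $K=O(q^2)$ rounds. By Lemmas 2 and 3 below, we can fix $K$ so that both subroutines fit into one block for all $k\le q$.

A layer is offered some of the blocks, and it *plays* or *declines* each of them. It draws $n_0$ uniformly from $\{0,\dots,2^q-1\}$ and numbers the offered blocks $n_0+1,n_0+2,\dots$. The *height* $k(n)$ is the exponent of the largest power of two dividing $n$. Since $n<2^{q+1}$, we have $k(n)\le q$. The *parent* of $n$ is $p(n)=n-2^{k(n)}$, and its *span* is $[n,n+2^{k(n)})$. Its *ancestors* are its iterated parents that exceed $n_0$. We set $z_n=u_0$ for $n\le n_0$.

To *pause at height $h$* after block $n$ means to decline all blocks strictly between $n$ and the next larger multiple of $2^h$. Every block that is not declined is played as follows.

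> **Algorithm 3: Playing block $n$**
>
> 1. Compute $z_n=\mathrm{Refill}(z_{p(n)},k(n))$.
> 2. Run $\mathrm{Audit}(z_n,k(n))$.
> 3. Play $z_n+(1-\|z_n\|_1)/N$ for the rest of the block.
> 4. Let $\hat\sigma_n$ be the largest $\sigma_t$ in the block. If $\hat\sigma_n>16LA2^{k(n)}$, signal an *alarm* and pause at the largest height $h$ with $\hat\sigma_n>16LA2^h$.
> 5. If there is no alarm but Audit rejected, pause at height $k(n)$.

The span of a block lies inside the span of each of its ancestors. If a block is declined or rejected, the rest of its span is declined. Hence *all ancestors of a played block were played and accepted*, and line 1 is well defined.

*4) The full algorithm:* CURB uses layers $j=0,\dots,2q-1$, with resolutions $\eta_j=2^{j-2q}/N$ and independent offsets $n_0$. Each block is offered to the layers in this order until one plays it. If all decline, CURB plays $u_0$ throughout the block. A layer uses observations only from the blocks that it plays.

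### C. Computation and Communication Complexity

In the master-worker architecture, each worker sends one completion time and receives one share per round. The master spends amortized time $O(N\log N)$ per round and stores $O(\log^2T)$ numbers per worker.

In the fully-distributed architecture, the workers agree on the offsets, broadcast their completion times, and each simulate the master. This takes $O(N^2)$ scalar messages per round, as in [1], but every worker learns all shares.

## V. Dynamic Regret Analysis

**Theorem 1.** *Let $N\ge3$ and $T\ge4$. For every cost sequence that is fixed in advance and satisfies Assumptions 1 and 2, CURB with inputs $L$ and $T$ satisfies*
$$\mathbb E\big[\mathrm{Reg}_T^{\rm d}\big]=O\big(LP\log^8T+L/N\big),$$
*where the implied constant is absolute. In particular, the expected regret is $O(L(1+P_T)\log^8T)$.*

*Proof.* We complete the last block by repeating the last cost functions. This preserves $P$ and cannot decrease the regret. Let
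$$e_t=\tfrac1N\|(x_t-u_t)_+\|_1=\tfrac1N\|(u_t-x_t)_+\|_1.$$
We analyze one round, then one block, then one layer.

**Lemma 1.** *In every round:*

*i) each underloaded worker finishes strictly before each overloaded worker;*

*ii) $f_t(x_t)-f_t(u_t)\le\sigma_t+Le_t$;*

*iii) $\sigma_t\le2L\max_i(x_{i,t}-u_{i,t})$.*

***Proof of Lemma 1.*** We drop the index $t$ and write $\bar l$ for the mean completion time.

i) If $x_i>u_i$ and $x_j<u_j$, then $l_j\le\lambda\le l_i$. If $l_i=l_j$, then $f_i=\lambda$ on $[u_i,x_i]$ and $f_j=\lambda$ on $[x_j,u_j]$. Moving a small load from $j$ to $i$ in $u$ then gives a second balanced allocation, contrary to Assumption 2.

ii) We have both $f(u)\ge f_s(0)\ge l_s-Lx_s$ and $f(u)\ge\frac1N\sum_if_i(u_i)\ge\bar l-Le$.

iii) Let $E=\max_i(x_i-u_i)$, so $E\ge e$. If $u_s=0$, then $\sigma\le Lx_s\le LE$. Otherwise, $l_s\le\lambda+LE$ and $\bar l\ge\lambda-Le$, so $\sigma\le2LE$. □

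The *internal drift* of a block is the sum of $\|u_t-u_{t-1}\|_\infty$ over pairs of consecutive rounds in it.

**Lemma 2.** *Suppose that $z$ has reserve at most $NA$, and let $z'=\mathrm{Refill}(z,k)$.*

*i) Refill takes $O((k+1)^2)$ rounds. Each of its plays is feasible and at most $z+6A2^k$. Moreover, $\|z'-z\|_\infty\le2^{k+1}\eta$ and $\|z\|_1-2N\eta\le\|z'\|_1\le\|z\|_1$.*

*ii) Suppose also that the block has internal drift at most $\eta/10$, and that some $v\in\mathcal F$ satisfies $z\le v$ and $\|u_t-v\|_\infty\le2^k\eta$ throughout the block. Then $z'\le u_t$ throughout the block.*

***Proof of Lemma 2.*** i) Within a stage, $B\le\|w\|_1$. This holds at the start because $b\ge z$. It holds after a cut because every $i\in S$ retains weight at least $\beta w_i$, and $\beta V=B$. The choice of $S$ gives $V\ge\frac23\|w\|_1$, so $\beta\le1$. Therefore $a$ stays between $(z-\rho)_+$ and $b$, which gives $B\le N\rho$ and $\|w\|_1\le2N\rho$.

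Since $\beta V\le B$, the amount shared in line 4 lies in $[0,NA+N\rho]$. It is divided among $\lfloor N/3\rfloor\ge N/5$ workers. Thus each play is feasible and at most $z+5A+6\rho\le z+6A2^k$.

A cut decreases $\|w\|_1$ by at least $V/70\ge\|w\|_1/105$. A raise decreases $B$ by an amount between $B/100$ and $B/10$. Both quantities exceed $N\eta$ during a stage, so there are $O(k+1)$ stages of $O(k+1)$ rounds each. At termination, $0\le B\le N\eta$, and the bounds on $z'$ follow.

ii) Initially, $a\le u_t$ for every round $t$ of the block. We claim that no member of $C$ is overloaded during a raise. Given this claim, each final $a_i$ is at most $u_{i,t}$ for some $t$ in the block. Subtracting $\eta$ then makes it a lower bound for all rounds of the block.

Fix a stage, and consider
$$M=\sum_i\min\{w_i,(u_{i,t}-a_i)_+\}.$$
The vector $z+u_t-v$ is at most both $b$ and $u_t$, and its coordinates sum to $\|z\|_1$. At the start of the stage, we therefore have
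$$M\ge\sum_i\big(\min\{b_i,u_{i,t}\}-a_i\big)\ge B.$$

Consider a cut. If no member of $C$ is underloaded, then $(u_{i,t}-a_i)_+\le\beta w_i$ on $C$, and the cut leaves $M$ unchanged. Otherwise, by Lemma 1, no worker up to and including the first member of $C$ is overloaded. These workers have total weight above $0.9V$, and each contributes at least $\beta$ times its old weight after the cut. In that case, $M\ge0.9B$ after the cut.

Between rounds, $M$ changes by at most $N\|u_t-u_{t-1}\|_\infty$. At the raise that ends the stage, we conclude that
$$M\ge0.9B-N\eta/10>0.8B.\tag{1}$$

Suppose that some $j\in C$ is overloaded in this raise. Then neither $j$ nor any later worker in the list is underloaded, so together they contribute at most $\beta V=B/10$. The workers before $j$ contribute at most $V/10$, and those outside $S$ at most $V/2$. Since $V\le7B/6$, we obtain $M\le0.1B+0.6V\le0.8B$, contradicting (1). □

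**Lemma 3.** *Suppose that $z$ has reserve at most $NA$ and that $k\le q$.*

*i) Audit$(z,k)$ takes at most $2qk$ rounds. Each of its plays is feasible and at most $z+2A2^k$.*

*ii) If $z\le u_t$ throughout the block, Audit accepts.*

*iii) Suppose that Audit accepts in a block with last round $\tau$ and internal drift at most $\delta$. Then there is a set $Z$ of at most $(2q+1)2^{-k}N$ workers such that*
$$\sum_{i\notin Z}(u_{i,\tau}-z_i)_+\le N(4q^2A+\delta).$$

***Proof of Lemma 3.*** i) Each round that does not reject at least halves $|H|$, so a side takes at most $k$ rounds. We have $c\ge0$ because $1-z(H)\ge z(H^c)\ge\theta$. We have $c<1$ because the reserve is less than $\theta$. Finally, $\theta/|H|\le2A2^k$.

ii) Every $i\notin H$ with $x_i>0$ is underloaded. By Lemma 1, no $j\in H'$ is overloaded, so $u_{j,t}-z_j\ge\theta/|H|$. The non-negative vector $u_t-z$ has sum at most $\theta/2$. Hence $|H'|\le|H|/2$.

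iii) Let $o=(z-u_\tau-\delta)_+$. If $\|o\|_1\le2q\theta$, then
$$\|(u_\tau-z)_+\|_1=1-\|z\|_1+\|(z-u_\tau)_+\|_1\le N(A+4qA+\delta),$$
and $Z=\emptyset$ suffices. Assume from now on that $\|o\|_1>2q\theta$.

Call a side *witnessed* if its complement has $o$-mass greater than $\theta$. While such a side is processed, $z(H^c)\ge o(H^c)>\theta$. Its loop therefore ends with $|H|\le2^{-k}N$, and we put this final set into $Z$.

In each round of that loop,
$$\sum_{i\notin H}(z_i-x_i)\le\theta<o(H^c).$$
Thus some $i\notin H$ has $0\le z_i-x_i<o_i$, which gives $x_i>u_{i,\tau}+\delta\ge u_{i,t}$. This worker is overloaded, so every underloaded member of $H$ belongs to $H'$. Consequently,
$$\sum_{j\in H\setminus H'}(u_{j,\tau}-z_j-\delta)_+\le\theta.$$
Summed over all rounds of all witnessed sides, this is at most $2qk\theta\le4q^2NA$.

It remains to treat a worker $j$ that lies in no witnessed side. The complements of its $q$ sides cover all workers outside its residue class modulo $2^q$. Those workers therefore have $o$-mass at most $q\theta<\|o\|_1/2$. Hence all such $j$ lie in one residue class, which carries more than half of the $o$-mass. One member of this class has $o_i>0$ and contributes zero to the desired sum. We put its other members into $Z$. There are at most $\lceil2^{-q}N\rceil-1\le2^{-k}N$ of them. □

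We now fix a layer and condition on the offsets of the earlier layers. This determines the $m$ blocks offered to the layer, independently of its own offset. Let $\tau_n$ be the last round of block $n$, with $\tau_n=0$ for $n\le n_0$. Define
$$\delta_n=\sum_{\tau_{n-1}<t\le\tau_n}\|u_t-u_{t-1}\|_\infty,\qquad d_n=\sum_{p(n)<n'\le n}\delta_{n'},\qquad R=\sum_n2^{k(n)}.$$
Unrestricted sums over $n$ range over the offered blocks. The internal drift of block $n$ is at most $\delta_n$, and $\|u_t-u_{\tau_{p(n)}}\|_\infty\le d_n$ throughout that block.

The number assigned to any given offered block is uniform modulo $2^q$. Its expected value of $2^{k(n)}$ is thus at most $\sum_{h=0}^q2^h2^{-h}=q+1$. Also, the intervals $(p(n),n]$ are disjoint for blocks of equal height. Therefore
$$\mathbb ER\le(q+1)m,\qquad\mathbb E\sum_n2^{k(n)}\delta_n\le(q+1)P,\qquad\sum_nd_n\le(q+1)P.\tag{2}$$

A block and its ancestors have distinct heights. By induction and Lemma 2(i), every stored vector has reserve at most $2(q+1)N\eta=NA$, so Lemmas 2 and 3 apply. In every round of a played block $n$, they give
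$$x_t\le z_{p(n)}+6A2^{k(n)}.\tag{3}$$

An alarm of height greater than $q$ ends all play by the layer. Hence alarms occur at no more than $q+2$ distinct heights.

**Lemma 4.** *The layer declines at most $12(q+1)P/\eta$ blocks in expectation.*

***Proof of Lemma 4.*** Call block $n$ *faulty* if $\delta_n>\eta/10$ or $d_n>2^{k(n)}\eta$. Call it *clean* if neither it nor any of its ancestors is faulty. The spans of the faulty blocks have total length at most
$$\frac1\eta\sum_n\big(10\cdot2^{k(n)}\delta_n+d_n\big).$$
By (2), the expectation of this quantity is at most $11(q+1)P/\eta$.

Apply Lemma 2(ii) inductively with $v=u_{\tau_{p(n)}}$. It shows that a clean played block satisfies $z_n\le u_t$ in all of its rounds, and Lemma 3(ii) shows that the block is accepted. Thus every block declined under line 5 lies in the span of a faulty block.

Now consider an alarm of height $h$ in block $n$. Let $n'$ be the largest multiple of $2^h$ that is at most $n$, and let $J=[n',n'+2^h)$. All blocks declined because of this alarm lie in $J$. The number $n'$ is either $n$ or an iterated parent of $n$. If $n'>n_0$ and $n'$ is not clean, then $J$ lies in the span of a faulty block.

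Otherwise, $z_{n'}\le u_{\tau_{n'}}$. Summing Lemma 2(i) along the parent links between $p(n)$ and $n'$ gives
$$\|z_{p(n)}-z_{n'}\|_\infty\le2^{h+1}\eta\le A2^h.$$
Let $D$ be the sum of $\delta_{n''}$ over the offered blocks $n''\in J$. By (3), we have $x_t-u_t\le7A2^h+D$ throughout block $n$. Lemma 1(iii) now gives
$$16LA2^h<\hat\sigma_n\le14LA2^h+2LD,$$
so $|J|=2^h<D/A$.

For each $h$, the distinct intervals $J$ are disjoint. Intervals of this last kind therefore have total length at most $(q+2)P/A\le P/\eta$. Adding the faulty spans proves the lemma. □

**Lemma 5.** *The expected sum of $\sigma_t+Le_t$ over the rounds played by the layer is $O\big(KL(q^2P+q^4\eta m)\big)$.*

***Proof of Lemma 5.*** We first bound the sum of $\hat\sigma_n$. Blocks without an alarm contribute at most $16LAR$.

An alarm of height $h$ contributes at most $32LA2^h$. If consecutive alarms of height $h$ occur at $n_1<n_2$, then $(n_1,n_2]$ contains an offered block of height at least $h$. Apart from the first alarm of each height, alarms therefore contribute at most
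$$32LA\sum_n\sum_{h\le k(n)}2^h\le64LAR.$$

By (3) and Lemma 2(i), every play of the layer satisfies $x_t\le u_0+6AR$. Also, $u_t\ge u_0-P$. By Lemma 1(iii), each of the at most $q+2$ first alarms contributes at most $2L(6AR+P)$. In total,
$$\sum_{n\ \rm played}\hat\sigma_n=O\big(qL(AR+P)\big).\tag{4}$$

Next we bound $e_t$. For accepted blocks, and for $n\le n_0$, define
$$\Gamma_n=\tfrac1N\|(u_{\tau_n}-z_n)_+\|_1.$$
Note that $\Gamma_n=0$ for $n\le n_0$. For an accepted block of height $k$, Lemma 2(i) gives
$$(u_{\tau_n}-z_n)_+\le(u_{\tau_{p(n)}}-z_{p(n)})_++d_n+2^{k+1}\eta.$$
We use this inequality on the set $Z$ from Lemma 3(iii), and the bound of that lemma outside $Z$. This yields
$$\Gamma_n\le\Gamma_{p(n)}+\gamma_n,\qquad\text{where }\ \gamma_n=3q\,2^{-k(n)}d_n+5q^2A+\delta_n.\tag{5}$$
Inequality (5) does not require the block to be clean.

All ancestors of a played block $n$ were accepted. So $\Gamma_{p(n)}$ is at most the sum of $\gamma_{n'}$ over the ancestors $n'$ of $n$. A block $n'$ is an ancestor of fewer than $2^{k(n')}$ blocks. Hence
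$$\sum_{n\ \rm played}\Gamma_{p(n)}\le3q\sum_nd_n+5q^2AR+\sum_n2^{k(n)}\delta_n.\tag{6}$$

If $\|z\|_1\le1$ and $u\in\mathcal F$, then $\|(z-u)_+\|_1\le\|(u-z)_+\|_1$. Thus (3) implies that, throughout a played block $n$,
$$e_t\le6A2^{k(n)}+d_n+\Gamma_{p(n)}.\tag{7}$$
Each block has $K$ rounds, and $A=O(q\eta)$. Combining (4), (6), and (7) with (2) proves the lemma. □

We can now finish the proof of Theorem 1. Let $m_j$ be the number of blocks offered to layer $j$. Let $m_{2q}$ be the number declined by all layers, and put $\eta_{2q}=1/N$. Since $m_0\le2^q$ and $\eta_j=2\eta_{j-1}$, Lemma 4 gives
$$\eta_0m_0\le2^{-q}/N,\qquad\eta_j\,\mathbb Em_j\le24(q+1)P\quad(1\le j\le2q).$$
Playing $u_0$ costs at most $L/N=L\eta_{2q}$ in regret per round. By Lemmas 1(ii) and 5,
$$\mathbb E\big[\mathrm{Reg}_T^{\rm d}\big]=O\Big(KL\sum_{j=0}^{2q}\big(q^2P+q^4\eta_j\mathbb Em_j\big)\Big)=O\big(Lq^8P+Lq^62^{-q}/N\big).$$
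Since $q^62^{-q}$ is bounded, the theorem follows. □

The same proof controls idle time, which [1] studies experimentally. If all workers finish together under each $u_t$, the mean idle time in round $t$ is at most $f_t(x_t)-f_t(u_t)+Le_t$. Its expected sum then obeys the bound of Theorem 1.

When the speed of the drift is known, neither randomness nor numerical observations are needed.

**Corollary 1.** *Let $N\ge3$ and $T\ge4$, and let Assumptions 1 and 2 hold. Suppose that $\|u_t-u_{t-1}\|_\infty\le\epsilon$ for all $t\ge1$, with $\epsilon>0$ and $T$ known. Then a deterministic algorithm that observes only the finishing order has regret $O(L\epsilon T\log^4T)$, even if the costs are chosen adaptively.*

*Proof.* Use one layer with $\eta=10K\epsilon$ and $n_0=0$, omitting audits and pauses. No block is faulty, so (3) gives $x_t-u_t\le7A2^{k(n)}$. If $T\le K$, there is a single block, of height zero. Otherwise, $m\le2T/K$ and $\sum_{n\le m}2^{k(n)}\le(q+1)m$. In both cases the regret is $O(qLAT)$, and $A=O(q^3\epsilon)$. □

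## VI. Performance Limits

For $P\le1/N$, Theorem 1 gives regret $O(L\log^8T/N)$, whereas the equal split gives $LT/N$. The last three statements below should be read against these two rates.

**Theorem 2.** *The following statements hold for randomized algorithms. All cost sequences are fixed in advance and satisfy Assumption 1. Except in iii), they also satisfy Assumption 2.*

*i) Let $0<P_0\le T/N$. Even if all functions are revealed after each round, some sequence with $P\le P_0$ forces expected regret at least $LP_0/2$.*

*ii) Let $N$ be even and sufficiently large in terms of $T$. If only one straggler and its whole function are revealed per round, some sequence with $P=1/N$ forces expected regret at least $LT/(16N)$.*

*iii) For the same $N$, without Assumption 2, expected regret $LT/(16N)$ can be forced even if all functions are revealed after each round. This holds for a sequence in which one allocation $u$ with $\|u-u_0\|_\infty=1/N$ is balanced in every round.*

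*iv) Let $N$ be odd and sufficiently large in terms of $T$. If completion times are observed, some sequence with $P\le1/N$ forces $\mathbb E\sum_t\|x_t-u_t\|_\infty\ge T/(40N)$.*

*Proof.* In each case we give a distribution over sequences, so it suffices to consider deterministic algorithms.

i) Let $\epsilon=P_0/(2T)$. In each round, independently choose distinct workers $a$ and $b$ uniformly at random. Obtain $u_t$ from $u_0$ by moving load $\epsilon$ from $b$ to $a$. Set
$$f_{i,t}(x)=L(1+x-u_{i,t}).\tag{8}$$
Then $P\le P_0$. The regret of round $t$ is at least $L(x_{b,t}-1/N+\epsilon)$, whose expectation is $L\epsilon$.

ii) Pair the workers. Draw uniform signs $v_i$ that are opposite within pairs and independent across pairs. Use (8) with $u_t=u=(1+v)/N$ for all $t\ge1$. The feedback of a round is determined by one index and its sign. Hence $x_t$ takes at most $(2N)^T$ values.

Fix $x$, and let $g_i\in\{\pm1\}$ be the sign of $x_i-1/N$, with $g_i=1$ at zero. If $\|x-u\|_1<1/4$, then $g$ and $v$ disagree in fewer than $N/4$ positions, so $\langle g,v\rangle>N/2$. By Hoeffding's inequality, this has probability at most $e^{-N/16}$.

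Once $(2N)^Te^{-N/16}\le1/2$, a union bound gives $\mathbb E\|x_t-u\|_1\ge1/8$. Thus $\mathbb Ee_t\ge1/(16N)$, and the regret of round $t$ is at least $Le_t$.

iii) Draw $u$ as in ii). In each round, give an independently and uniformly chosen worker $i$ the cost $L(x-u_i)_+$, and give all others zero cost. Then $u$ is always balanced, and the expected regret of round $t$ is $L\,\mathbb Ee_t$. The feedback is again determined by one index and its sign, so the estimate in ii) applies.

iv) Let $n=N-1$ and $\epsilon=1/(5NT)$. Worker $N$ has constant cost $L$. Independently in each round, draw paired signs $\xi_i$ for the other workers as in ii). Also draw, independently, a uniform vector $\zeta\in\{0,1\}^n$ with exactly $n/2+r_t$ ones. Put
$$u_{i,t}=1/N+\epsilon(2\xi_i+\zeta_i-1/2)\quad(i\le n),\qquad u_{N,t}=1/N-\epsilon r_t.$$
We consider two distributions, one with $r_t=0$ and one with $r_t=t$. In both, $P\le5\epsilon T=1/N$.

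In terms of $y=x-1/N$, let the cost of worker $i\le n$ be $L(1+y-\xi_i\epsilon)$ on the side $\xi_iy\le0$. On the other side, continue linearly so that the cost equals $L$ at $u_{i,t}$. The slope there is $2L/3$ or $2L/5$. All costs except that of worker $N$ are strictly increasing, so $u_t$ is the unique balanced allocation.

Given $x_t$, define $g$ as in ii). The feedback depends only on $\xi$ and on the bits $\zeta_i$ with $i\in W=\{i\le n:\xi_i=g_i\}$. By Chebyshev's inequality, $n/4\le|W|\le3n/4$ except with probability $O(1/n)$. Given $\xi$, these bits are exchangeable, and their sum $Y$ is hypergeometric.

Increasing $r_t$ by one gives a variable $Y'$ that can be coupled with $Y$ so that $Y\le Y'\le Y+1$. Their likelihood ratio is monotone, so their total variation distance is
$$\max_y\big(\Pr[Y\le y]-\Pr[Y'\le y]\big)\le\max_y\Pr[Y=y]=O(n^{-1/2}).$$
The last step follows from Stirling's formula for $W$ in the above range and $r_t\le n/4$.

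Summing over at most $T$ increments in each of $T$ rounds, the two transcripts have total variation distance $O(T^2/\sqrt n)$. For large $N$, this is at most $1/2$. The two values of $u_{N,t}$ differ by $\epsilon t$, so the two expectations of $|x_{N,t}-u_{N,t}|$ sum to at least $\epsilon t/2$. One of the distributions therefore gives total expected error at least $\epsilon T^2/8=T/(40N)$. □

Part ii) covers subgradient methods that use one straggler per round, such as the gradient descent benchmark in [1]. Part iv) explains the one-sided design of CURB. On these instances, no algorithm tracks the optimum in the maximum norm better than the equal split does, up to a constant factor. Nevertheless, CURB has nearly optimal regret on them.

## VII. Conclusion

For monotone Lipschitz costs that are fixed in advance and have unique balanced allocations, one completion time per worker and round gives expected dynamic regret $O(LP\log^8T+L/N)$. For $1/N\le P\le T/N$, this matches the full-information optimum up to a polylogarithmic factor in $T$, for any $N\ge3$.

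The constants and the logarithmic exponent are large and have not been optimized, and we make no empirical claim for CURB. It remains open whether the same guarantee is possible without knowing $L$, or against adaptively chosen costs with unknown drift.
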